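# On the Over-parametrization of Word Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Skip-gram keeps working when its dimensionality is made enormous. Yin and Shen observed this and explained it through a truncated-SVD model of the algorithm. In this paper, we prove it for the skip-gram objective itself, trained by stochastic gradient descent (SGD) from the Word2Vec initialization, with no regularizer and no injected noise. Take $n$ words with uniform or Zipf frequencies and bounded pointwise mutual information, and a corpus of only $n\,\mathrm{polylog}\,n$ pairs. One choice of learning rates and stopping time then serves every dimensionality from $\mathrm{polylog}\,n$ to beyond any polynomial in $n$. After polynomially many steps, the test loss is within $o(1)$ of that of the best bounded-norm embedding of any dimensionality. No low-rank or eigengap assumption is made. The robustness comes from the training dynamics, since exact minimization of the same objective in high dimension drives the test loss to infinity.

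## 1 Introduction

Dimensionality is a basic hyper-parameter of a word embedding. Yin and Shen [2018] studied it by modeling an embedding algorithm as a truncated SVD of a noisy matrix, with the singular values raised to a power $\alpha$. They measured quality by the Pairwise Inner Product (PIP) loss and found a bias-variance trade-off. Other selection rules followed [Wang, 2019; Hung and Yamanishi, 2020].

One of their experiments stands apart. Skip-gram [Mikolov et al., 2013] retained 80–90% of its best performance at dimensionality 10,000. They attributed this to the value $\alpha=1/2$, relying on the identification of skip-gram with a factorization of the pointwise mutual information (PMI) matrix [Levy and Goldberg, 2014].

That identification describes the minimizer of the training objective. On a sparse corpus, a high-dimensional minimizer memorizes the observed pairs and treats all others as impossible. An explanation of the experiment must therefore follow the training algorithm. It has to show that SGD on a non-convex objective learns the signal before it fits the noise, however many coordinates it is given.

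Our contributions are the following:

1. We prove that SGD for skip-gram competes in test loss with every embedding of bounded norm. For uniform or Zipf frequencies, a polylogarithmic dimensionality and a nearly linear corpus suffice. Raising the dimensionality $k$ further costs only powers of $\log k$ (Theorem 3).
2. We identify the mechanism. Most directions of the random initialization stay frozen during training, and the sampling noise of SGD acts on them to push the iterates off every plateau (Lemmas 4 and 5).
3. We show that the objective alone has no such robustness. The trained embedding is instead an approximate $\alpha=1/2$ factorization of a matrix close to the *population* PMI (Section 5).

Throughout, the vocabulary is $\{1,\dots,n\}$. Word $i$ has a vector $u_i\in\mathbb R^k$ and context $j$ has a vector $v_j\in\mathbb R^k$. These are the rows of $U$ and $V$, and $A=UV^T$. We write $|\cdot|$ for the Euclidean norm and $\sigma(x)=1/(1+e^{-x})$.

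## 2 Preliminaries and Background Knowledge

### 2.1 The Skip-gram Objective

Let $p$ be a probability distribution on word-context pairs. Let $q$ be a fixed measure from which negative pairs are drawn, with total mass equal to the number of negatives per positive. The **test loss** is
$$L(A)=\sum_{i,j}\Big[p_{ij}\log(1+e^{-A_{ij}})+q_{ij}\log(1+e^{A_{ij}})\Big].$$
It is minimized by $M_{ij}=\log(p_{ij}/q_{ij})$. This is the shifted PMI matrix when $q$ is a multiple of the product of the marginals of $p$.

The corpus consists of $N$ independent pairs drawn from $p$, with empirical distribution $\hat p$. Replacing $p$ by $\hat p$ gives the **training loss** $\hat L$.

Fix a positive probability vector $\pi$ on the vocabulary, for example the word frequencies. We measure a competitor $Q\in\mathbb R^{n\times n}$ by its weighted nuclear norm
$$\|Q\|_*=\min\Big\{\tfrac12\sum_i\pi_i\big(|u_i^*|^2+|v_i^*|^2\big):\ Q_{ij}=\langle u_i^*,v_j^*\rangle\Big\},$$
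where the vectors may have any dimensionality.

### 2.2 Training by Stochastic Gradient Descent

As in Word2Vec, the entries of $U$ start independent and uniform on $[-\frac1{2k},\frac1{2k}]$, and $V$ starts at zero.

An *example* is a triple $e=(i,j,y)$. Its weight is $c_e=\hat p_{ij}$ if $y=1$ and $c_e=q_{ij}$ if $y=0$. Each step draws an independent example with probability proportional to its weight, and performs the simultaneous update
$$u_i\leftarrow u_i+\frac{\eta}{\pi_i}\,g\,v_j,\qquad v_j\leftarrow v_j+\frac{\eta}{\pi_j}\,g\,u_i,\qquad g=y-\sigma(\langle u_i,v_j\rangle).\tag{1}$$
For uniform $\pi$ this is plain SGD. Otherwise, rarer words receive larger steps.

We index the steps by Poisson clocks, with example $e$ firing at rate $c_e/\eta$. This does not change the law of the sequence of iterates.

Our standing assumptions involve a large absolute constant $C$, a number $K\ge1$, and an integer $\Lambda$ that sets the accuracy.

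- **(A1)** All ratios $p_{ij}/(\pi_i\pi_j)$ and $q_{ij}/(\pi_i\pi_j)$ lie in $[1/K,K]$.
- **(A2)** The words with $\pi_i\le\Lambda^{-C}$ carry at least half of the mass of $\pi$, and
$$\Lambda\ge\max\{C,\,K,\,\log(k/\eta)\},\qquad k\ge\Lambda^C,\qquad N\ge\frac{\Lambda^C}{\min_i\pi_i},\qquad \eta\le N^{-C}.$$

Training stops at time $T=\Lambda^{33}$. We have not optimized any exponent.

For example, let $K$ be fixed and let $\pi$ be uniform or Zipf, $\pi_i\propto1/i$. Take $\Lambda=\lceil\log^2n\rceil$, $N=\lceil\Lambda^C/\min_i\pi_i\rceil=n\log^{O(1)}n$ and $\eta=N^{-C}$. For large $n$, (A2) then holds for all
$$\Lambda^C\le k\le n^{(\log n)/2}.\tag{2}$$

### 2.3 Gradient Methods for Matrix Factorization

Earlier analyses of skip-gram treat global minimizers [Levy and Goldberg, 2014; Davison and Austern, 2023], gradient descent on block models [Harker and Bhaskara, 2024], or a quartic approximation of the loss [Karkada et al., 2025].

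The closest guarantees for unregularized, over-parametrized factorization concern the squared loss and a low-rank target. They assume restricted isometry [Li et al., 2018; Stöger and Soltanolkotabi, 2021] or incoherence [Ma and Fattahi, 2024]. In general, gradient descent does not minimize the nuclear norm [Razin and Cohen, 2020; Li et al., 2021], contrary to a conjecture of Gunasekar et al. [2017].

Rank-deficient local minima of a factorized convex problem are global [Bach et al., 2008], but escaping saddle points can take exponential time on non-convex objectives [Du et al., 2017]. General polynomial bounds either inject noise [Jin et al., 2017] or assume that the gradient noise excites a direction of negative curvature [Daneshmand et al., 2018]. We borrow from Jin et al. the idea of comparing coupled runs, and construct the coupling from the sampling noise alone. To our knowledge, Theorem 3 is the first guarantee on the test loss of SGD for skip-gram that needs no low-rank or block structure.

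## 3 The Residual Operator: a Dimension-free Description of Training

Let $\mathcal I$ be the disjoint union of the words and the contexts, each half weighted by $\pi$. Stack $U$ and $V$ into a matrix $W$ with rows $w_a$, $a\in\mathcal I$. For a scalar- or vector-valued function $f$ on $\mathcal I$, or on one half of it, put
$$\|f\|_s^s=\sum_a\pi_a|f_a|^s,\qquad \|f\|=\|f\|_2,\qquad\|f\|_\infty=\max_a|f_a|.$$
Inner products of functions and operator norms refer to this $L^2$ space.

Let $c=\hat p+q$. We extend every function of word-context pairs symmetrically to $\mathcal I\times\mathcal I$, with value zero within each half. For such a function $\phi$, put $\|\phi\|_{c,s}^s=\sum_{a,b}c_{ab}|\phi_{ab}|^s$.

**Definition 1 (Co-occurrence operators).** Define the self-adjoint operator
$$(G[\phi]f)_a=\frac1{\pi_a}\sum_bc_{ab}\,\phi_{ab}\,f_b .$$
Write $G=G[1]$, and let $\bar G$ be the same operator with $p+q$ in place of $c$.

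**Definition 2 (Residual operator).** The residual of an embedding is $r_{ij}=\hat p_{ij}/c_{ij}-\sigma(A_{ij})\in[-1,1]$. Its residual operator is $H=G[r]$.

We have $\partial\hat L/\partial A_{ij}=-c_{ij}r_{ij}$, so the gradient of the training loss with respect to $W$ is $-HW$. All $k$ columns of $W$ are thus driven by one operator, which depends on $W$ only through inner products.

Put $\xi=\Lambda^{-C/4}$ and $k_0=\Lambda^{247}$. We write $\mathrm{neg}$ for any quantity of size at most $\Lambda^{O(1)}\xi^{1/4}$. Constants hidden in $O(\cdot)$ are absolute and do not depend on $C$. We choose $C$ last, so that each occurrence of $\mathrm{neg}$ is smaller than any power of $1/\Lambda$ that we need. All lemmas are proved in the appendix.

**Lemma 1.** With probability at least $1-\Lambda^{-2}$ over the corpus and the initialization:

1. $\sum_bc_{ab}\le3K\pi_a$ for every $a$.
2. $\|G-\bar G\|_{op}\le\xi$, and the kernel $\hat p_{ij}/p_{ij}-1$ has operator norm at most $\xi$ on $L^2(\pi)$.
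3. For every $\theta\in\mathbb R^k$ supported on the first $k_0$ coordinates, the function $x=U_0\theta$ satisfies $|\theta|\le6k\|x\|$ and $\|x\|_\infty\le3\sqrt{k_0}\,\|x\|$.

We call this the *good event*, and Lemmas 2–5 assume it. Let $\mathcal X$ be the $k_0$-dimensional space of functions $x$ in part 3.

The next lemma says that the sparse corpus acts like a dense one.

**Lemma 2.** For scalar functions $f$ and symmetric $\phi$:

1. $\|G|f|\|_4\le3K\|f\|+\mathrm{neg}\,\|f\|_4$.
2. $\|G[\phi]f\|\le\sqrt{2K}\,\|\phi\|_{c,2}\|f\|+\mathrm{neg}\,\|\phi\|_{c,4}\|f\|_4$.

If moreover $|\phi|\le1$:

3. A unit eigenvector of $G[\phi]$ with eigenvalue $\mu$, where $|\mu|\ge\xi^{1/4}$, has $L^4$ norm at most $6K/|\mu|$.
4. $\|G[\phi]\|_{op}\le\min\{3K,\ \sqrt{2K}\,\|\phi\|_{c,2}+\mathrm{neg}\}$.
5. If $\gamma\ge\sqrt{6K\xi}$, then $G[\phi]$ has $O(K^4/\gamma^4)$ eigenvalues of modulus above $\gamma$.

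Now divide $[0,T]$ into blocks of length $h=1/\lceil\eta^{-2/3}\rceil$. A run is *regular* if, in every block, the number $n_e$ of firings of each example satisfies
$$|\eta n_e/h-c_e|\le\eta^{1/7}.$$
Let $W_t$ be the SGD iterate when $t$ is a block endpoint, and interpolate linearly in between. Define $A_t$, $r_t$ and $H_t$ from $W_t$. Note that $T$ is a block endpoint.

**Lemma 3.** A run is regular with probability at least $1-\Lambda^{-2}$. On a regular run,
$$\dot W_t=(H_t+E_t)W_t,\qquad \|E_tf\|_\infty\le\xi\|f\|,\qquad\|W_t\|_\infty^2\le1+2Kt\le3KT.\tag{3}$$
If two regular runs use the same sequence of examples in a block, then in that block
$$\|(E_t-E_t')f\|_\infty\le\xi\,\|W_t-W_t'\|\,\|f\|.\tag{4}$$

From (3) we get $\|\dot W_t\|_\infty\le4K\sqrt{3KT}$. Since $\sigma'\le1/4$, this gives
$$|\dot r_t|\le6K^2T,\qquad\|\dot H_t\|_{op}\le18K^3T.\tag{5}$$

## 4 Why Does a Large Dimensionality Not Hurt Skip-gram?

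We split the excess test loss into two parts. The variance is the gap between test and training loss. The bias is the amount by which the training loss exceeds that of a competitor.

### 4.1 The Variance Depends on Training Time

**Theorem 1.** Let $\mathcal A_R$ be the set of matrices $\langle u_i,v_j\rangle$ formed from vectors of norm at most $R$, in any dimensionality. Then
$$\mathbb E\sup_{A\in\mathcal A_R}|L(A)-\hat L(A)|=O\big(R^2\sqrt{n/N}\big).$$
On the good event, a regular run stays in $\mathcal A_R$ with $R^2=3KT$.

*Proof.* The second claim is (3). The first is the max-norm bound of Srebro and Shraibman [2005], whose proof we recall. The function $\log(1+e^{-x})-\log2$ is 1-Lipschitz and vanishes at zero. By symmetrization and contraction, the expectation is at most
$$4\,\mathbb E\sup_{A\in\mathcal A_R}\Big|\frac1N\sum_{l=1}^N\epsilon_lA_{i_lj_l}\Big|,$$
where the $\epsilon_l$ are independent signs. By Grothendieck's inequality, this supremum is $O(R^2)$ times the maximum over rank-one sign matrices. There are at most $4^n$ of these, so their expected maximum is $O(\sqrt{n/N})$. ∎

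The variance is therefore small as long as training is short. The difficult part is to show that a short training is long enough.

### 4.2 The Bias Vanishes in Polylogarithmic Time

**Theorem 2.** Given the good event, with probability at least $1-5\Lambda^{-2}$ the run is regular and
$$\hat L(A_T)\le\hat L(Q)+\frac{1+\|Q\|_*}{2\Lambda}\qquad\text{for every }Q.$$

We first state two lemmas. The first says that training leaves almost all directions untouched.

**Lemma 4 (Frozen directions).** For each regular run there is a subspace $\mathcal F\subset\mathbb R^{\mathcal I}$, of codimension at most $m=\Lambda^{240}$, with the following property. If $\dot f_t=(H_t+E_t)f_t$ and $f_0\in\mathcal F$ is a unit vector, then for all $t\le T$,
$$\|f_t-f_0\|\le\tfrac1{10},\qquad\|f_t\|_4\le2\|f_0\|_4+12KT.$$

Put $\tau=\Lambda^5$. A run *stalls* at time $s\le T-\tau$ if
$$\|H_s\|_{op}\ge\Lambda^{-3},\qquad\|H_sW_s\|\le\Lambda^{-8},\qquad\sup_{s\le t\le s+\tau}\|r_t-r_s\|_{c,2}\le\Lambda^{-8}.\tag{6}$$
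In words, the residual still contains structure, but the gradient is small and the predictions hardly move.

**Lemma 5 (SGD does not stall).** For each $s\le T-\tau$, the probability that the run is regular and stalls at $s$ is at most $\Lambda^{-5}$.

The proof changes the counts of the examples in one block by much less than their standard deviations. We do this in $\Lambda^6m$ different ways. Each way copies a different direction of the initialization onto the top eigenvector of $H_s$. If one modified run stalls, most of these directions are frozen in it, and their copies grow exponentially in the other runs. Hence only $O(m)$ of the modified runs can stall, although each has almost the same law as SGD.

*Proof of Theorem 2.* Consider a regular run. By (3),
$$\frac d{dt}\hat L(A_t)=-\|H_tW_t\|^2+\mathrm{neg}.\tag{7}$$
Since $\hat L\ge0$ and $\hat L(A_0)\le(1+K)\log2$, we obtain $\int_0^T\|H_tW_t\|^2dt\le2K$.

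Next we bound the total movement of the residual. We have $\dot r=-\sigma'(A)\dot A$ and $\sigma'\le1/4$, so
$$\langle\dot W,\dot HW\rangle=\frac12\sum_{a,b}c_{ab}\,\dot r_{ab}\,\dot A_{ab}\le-2\|\dot r\|_{c,2}^2 .$$
Using (3), (5) and $\|H\|_{op}\le3K$,
$$\frac12\frac d{dt}\|HW\|^2=\langle HW,H\dot W\rangle+\langle HW,\dot HW\rangle\le3K\|HW\|^2-2\|\dot r\|_{c,2}^2+\mathrm{neg}.$$
Integrating, and using $\|W_0\|^2\le1/(4k)$, gives
$$\int_0^T\|\dot r_t\|_{c,2}^2\,dt\le4K^2.$$
This bound does not grow with $T$ or with the size of the vectors.

The second condition in (6) therefore fails on a set of times of measure at most $2K\Lambda^{16}$. If the third fails at $s$, Cauchy–Schwarz gives $\tau\int_s^{s+\tau}\|\dot r_t\|_{c,2}^2\,dt>\Lambda^{-16}$. Such times have measure at most $4K^2\tau^2\Lambda^{16}$. Together with $[T-\tau,T]$, these sets occupy at most a fraction $8\Lambda^{-5}$ of $[0,T]$.

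At every other time, either the run stalls or $\|H_s\|_{op}<\Lambda^{-3}$. Put $\bar\lambda=T^{-1}\int_0^T\|H_s\|_{op}\,ds$. Lemma 5 and Fubini's theorem give
$$\mathbb E\big[\bar\lambda\,\mathbf 1_{\rm regular}\big]\le\Lambda^{-3}+3K\cdot9\Lambda^{-5}\le2\Lambda^{-3}.$$
By Markov's inequality and Lemma 3, the run is regular and $\bar\lambda\le1/(2\Lambda)$ with probability at least $1-5\Lambda^{-2}$.

Finally, let $W^*$ attain the minimum defining $\|Q\|_*$. Since $\hat L$ is convex in $A$,
$$\hat L(A_t)-\hat L(Q)\le\tfrac12\langle W^*,H_tW^*\rangle-\tfrac12\langle W_t,H_tW_t\rangle\le\|H_t\|_{op}\|Q\|_*-\tfrac14\tfrac d{dt}\|W_t\|^2+\mathrm{neg}.$$
By (7), $\hat L(A_T)\le\hat L(A_t)+\mathrm{neg}$ for all $t\le T$. Averaging over $t$ yields
$$\hat L(A_T)-\hat L(Q)\le\bar\lambda\|Q\|_*+\frac{\|W_0\|^2}{4T}+\mathrm{neg},$$
which proves the theorem. ∎

### 4.3 One Guarantee for All Large Dimensionalities

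**Theorem 3 (Main theorem).** There is an absolute constant $C$ such that the following holds under (A1) and (A2). With probability at least $1-1/\Lambda$, the output of SGD at time $T=\Lambda^{33}$ satisfies
$$L(U_TV_T^T)\le\min_{Q\in\mathbb R^{n\times n}}\Big\{L(Q)+\frac{1+\|Q\|_*}{\Lambda}\Big\}.$$
The expected number of steps is at most $2KT/\eta$.

*Proof.* Let $Q$ attain the minimum; it does not depend on the corpus. By (A1),
$$\mathrm{Var}\,\hat L(Q)\le\frac1N\sum_{i,j}p_{ij}(1+|Q_{ij}|)^2\le\frac{2+2K\|Q\|_*^2}{N}.$$
Thus $\hat L(Q)\le L(Q)+\mathrm{neg}\,(1+\|Q\|_*)$, except with probability $\Lambda^{-2}$.

Since $n/N\le\Lambda^{-C}$, Theorem 1 and Markov's inequality give $|L-\hat L|\le\mathrm{neg}$ on $\mathcal A_{\sqrt{3KT}}$, except with probability $\Lambda^{-2}$. Combine these two bounds with Lemma 1 and Theorem 2. The total failure probability is at most $8\Lambda^{-2}\le1/\Lambda$. The count of steps follows from $\sum_ec_e\le2K$. ∎

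In the example of Section 2.2, the corpus covers only a fraction $n^{-1+o(1)}$ of all pairs. Even so, the same learning rates and stopping time give the same guarantee at every dimensionality in the range (2). The corpus size is optimal up to logarithmic factors, since order $n$ pairs are needed just to see most words.

## 5 Two Consequences

### 5.1 The Robustness Comes from Training

Let $\Delta$ be the largest number of distinct contexts observed with one word.

**Proposition 1.** Suppose that some pair is unobserved and that $k\ge\min\{n,2\Delta+1\}$. Along any sequence of $k$-dimensional embeddings whose training loss tends to its infimum, the test loss tends to infinity.

*Proof.* We claim that the infimum equals the infimum of $\hat L$ over all matrices. This is clear for $k\ge n$. Otherwise we use the polynomial construction of Alon et al. [1985].

Let $S_i$ be the set of contexts observed with word $i$. Let $P_i$ be a polynomial of degree at most $\Delta$ with $P_i(j)=\log(\hat p_{ij}/q_{ij})$ for $j\in S_i$. Take $v_j=(1,j,\dots,j^{2\Delta})$, and let $u_i$ list the coefficients of
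$$P_i(x)-t\prod_{j\in S_i}(x-j)^2.$$
As $t\to\infty$, the loss of every pair tends to its own infimum, which proves the claim.

Every minimizing sequence must therefore send $A_{ij}\to-\infty$ on each unobserved pair. Since $p_{ij}>0$, the test loss diverges. ∎

For uniform $\pi$, Lemma 1 gives $\Delta\le3KN/n$. In the example of Section 2.2, exact minimization therefore fails already at a polylogarithmic dimensionality, where Theorem 3 shows that SGD succeeds.

### 5.2 Skip-gram Factorizes the Population PMI with $\alpha=1/2$

Let $\tilde U$ and $\tilde V$ be $U_T$ and $V_T$ with row $i$ multiplied by $\sqrt{\pi_i}$, and let $\tilde A=\tilde U\tilde V^T$. The embedding obtained from the SVD of $\tilde A$ with exponent $\alpha=1/2$ has PIP matrix $(\tilde A\tilde A^T)^{1/2}$.

**Corollary 1.** With probability at least $1-1/\Lambda$,
$$\sum_{i,j}\pi_i\pi_j\min\big\{(A_{T,ij}-M_{ij})^2,\,1\big\}\le\frac{11K(1+\|M\|_*)}{\Lambda},\qquad\big\|\tilde U\tilde U^T-(\tilde A\tilde A^T)^{1/2}\big\|_F\le\frac1\Lambda .$$

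*Proof.* At its minimizer $M_{ij}$, the test loss of pair $(i,j)$ has second derivative
$$\frac{p_{ij}q_{ij}}{p_{ij}+q_{ij}}\ge\frac{\pi_i\pi_j}{2K}.$$
Since $|(\log\sigma')'|\le1$, this derivative drops by at most a factor $e$ within distance one of $M_{ij}$. By convexity, the first sum is at most $4eK\,(L(A_T)-L(M))$. Now apply Theorem 3 with $Q=M$.

For the second bound, let $B=\tilde U^T\tilde U-\tilde V^T\tilde V$. Along (3), the terms involving $H_t$ cancel in the derivative of this matrix. Hence $\|B\|_{op}\le1/(4k)+\mathrm{neg}$. Moreover,
$$(\tilde U\tilde U^T)^2-\tilde A\tilde A^T=\tilde UB\tilde U^T,$$
and the right side has trace norm at most $3KT\|B\|_{op}\le\Lambda^{-2}$. For positive semidefinite $X$ and $Y$, the Powers–Størmer inequality bounds $\|X-Y\|_F^2$ by the trace norm of $X^2-Y^2$. This gives the claim. ∎

The first bound controls all but a small fraction of the inner products. It does not by itself bound the untruncated PIP loss to the oracle embedding.

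## 6 Conclusion

We proved that skip-gram trained by SGD is robust to over-parametrization. Training time controls the variance. Spare dimensions, excited by sampling noise, remove the bias. Once the dimensionality is polylogarithmic, increasing it affects the guarantee only through its logarithm.

The result is asymptotic, and its exponents are far too large to recommend a dimensionality in practice. It assumes independent pairs, bounded PMI, and polynomially small learning rates scaled by word frequency. Constant learning rates and the GloVe objective are not covered.

## 7 Appendix

### 7.1 Proof of Lemma 1

Write $\pi_{\min}=\min_i\pi_i$. By (A2), $n\le1/\pi_{\min}\le N$ and $\log n\le\Lambda$.

Each marginal of $p$ is at most $K\pi_i$ at $i$. By the Chernoff bound, the corresponding marginal of $\hat p$ exceeds $2K\pi_i$ with probability at most $e^{-N\pi_i/3}$. Adding the marginals of $q$ gives part 1.

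For part 2, we must bound the spectral norm of the matrix with entries
$$\omega_{ij}(\hat p_{ij}-p_{ij})/\sqrt{\pi_i\pi_j},$$
both for $\omega_{ij}=1$ and for $\omega_{ij}=\pi_i\pi_j/p_{ij}\le K$. This matrix is a sum of $N$ independent centered matrices, each of norm at most $b=2K/(N\pi_{\min})$. Its row and column variance matrices have norm at most $v=K^3n/N$. By the matrix Bernstein inequality [Tropp, 2012], its norm exceeds $\xi$ with probability at most
$$2n\exp\Big(-\frac{\xi^2/2}{v+b\xi/3}\Big)\le2n\exp\big(-\Lambda^{C/2-4}\big).$$

For part 3, let $Z_i\in[-1,1]^{k_0}$ consist of the first $k_0$ coordinates of $2k\,u_i(0)$. Sum $\pi_iZ_iZ_i^T$ over the words with $\pi_i\le\Lambda^{-C}$. The mean of this sum is at least $I/6$, and its expected squared Frobenius deviation is at most $k_0^2\Lambda^{-C}$. It is therefore at least $I/9$, except with probability $O(k_0^2\Lambda^{-C})$. In that case
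$$\|U_0\theta\|\ge\frac{|\theta|}{6k},\qquad\|U_0\theta\|_\infty\le\frac{\sqrt{k_0}\,|\theta|}{2k}.$$
A union bound completes the proof. ∎

### 7.2 Proof of Lemma 2

By (A1) and Lemma 1,
$$G(f^2)\le2K\|f\|^2+R\ \text{ pointwise},\qquad R=(G-\bar G)(f^2),\qquad\|R\|\le\xi\|f\|_4^2.\tag{8}$$

**Part 1.** Cauchy–Schwarz gives $(G|f|)^2\le3K\,G(f^2)$. Taking $L^2$ norms and using (8),
$$\|G|f|\|_4\le3K\|f\|+\sqrt{3K\xi}\,\|f\|_4.\tag{9}$$

**Part 2.** Put $\Phi_a=\pi_a^{-1}\sum_bc_{ab}\phi_{ab}^2$. Then
$$(G[\phi]f)^2\le\Phi\,G(f^2),\qquad\|\Phi\|_1=\|\phi\|_{c,2}^2,\qquad\|\Phi\|\le\sqrt{3K}\,\|\phi\|_{c,4}^2.$$
Summing against $\pi$ and using (8),
$$\|G[\phi]f\|^2\le2K\|\phi\|_{c,2}^2\|f\|^2+\sqrt{3K}\,\xi\,\|\phi\|_{c,4}^2\|f\|_4^2.\tag{10}$$

**Part 3.** An eigenvector satisfies $|\mu||f|\le G|f|$ pointwise. Apply (9), noting that $\sqrt{3K\xi}\le|\mu|/2$.

**Part 4.** The bound $3K$ follows from the row sums in Lemma 1 and self-adjointness. Let $\mu$ be an eigenvalue of largest modulus. If $|\mu|<\xi^{1/4}$, we are done. Otherwise, apply (10) to its eigenvector. Part 3 and $\|\phi\|_{c,4}^4\le6K$ give
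$$|\mu|\le\sqrt{2K}\,\|\phi\|_{c,2}+O(K^{3/2}\xi^{1/4}).$$

**Part 5.** We use the tensoring argument of Barak et al. [2011]. Take $d$ orthonormal eigenvectors with eigenvalues above $\gamma$. Stack them and divide by $\sqrt d$, obtaining $F:\mathcal I\to\mathbb R^d$ with
$$\|F\|=1,\qquad\sum_{a,b}\pi_a\pi_b\langle F_a,F_b\rangle^2=\frac1d,\qquad\gamma\le\sum_{a,b}c_{ab}|\langle F_a,F_b\rangle|.$$
Let $\chi_a=F_a\otimes F_a/|F_a|$, with $\chi_a=0$ when $F_a=0$. Then $\|\chi\|=1$ and $0\le\langle\chi_a,\chi_b\rangle\le|\langle F_a,F_b\rangle|$. By Cauchy–Schwarz,
$$\gamma^2\le\langle|F|,G|F|\rangle\,\langle\chi,G\chi\rangle\le3K\Big(\xi+2K\sum_{a,b}\pi_a\pi_b|\langle F_a,F_b\rangle|\Big)\le3K\Big(\xi+\frac{4K}{\sqrt d}\Big).$$
Hence $\sqrt d\le24K^2/\gamma^2$. Replacing $\phi$ by $-\phi$ handles the negative eigenvalues. ∎

### 7.3 Proof of Lemma 3

Each count $n_e$ is Poisson with mean at most $K\eta^{-1/3}$. The permitted deviation is at least $\frac12\eta^{-4/21}$. Bernstein's inequality bounds the probability of exceeding it by $2\exp(-\Omega(\eta^{-1/21}/K))$. A union bound over at most $2n^2T/h$ counts proves the first claim.

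The update (1) has the form
$$W\mapsto(I+\eta B_e(W))W,$$
where $B_e(W)$ is the symmetric operator whose kernel with respect to $\pi$ equals $g/(\pi_i\pi_j)$ at the pair $(i,j)$ and vanishes elsewhere. Note that $\sum_ec_eB_e(W)=H(W)$.

The operator $B_e$ depends on $W$ through one inner product. On the convex set $\{\|W\|_\infty\le N\}$, it and its first two derivatives are therefore bounded by $N^{O(1)}$, independently of $k$. All the norms we use agree up to factors $N^{O(1)}$.

Fix the ordered examples of a regular block, and let the starting point satisfy $\|W\|_\infty^2\le3KT$. The block contains at most $N^{O(1)}h/\eta$ updates. By the chain rule, every intermediate iterate, as a function of $W$, is within $N^{O(1)}h$ of the identity map in the $C^1$ norm. Expanding the product of the update operators gives
$$I+h\tilde H(W)=I+\eta\sum_en_eB_e(W)+O\big(N^{O(1)}h^2\big),\tag{11}$$
where the left side defines $\tilde H$ and the error is measured in the $C^1$ norm. By regularity, $\tilde H-H$ has $C^1$ norm at most $N^{O(1)}\eta^{1/7}$.

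At elapsed time $t\in[0,h]$, the interpolant is $W_t=(I+t\tilde H(W))W$. It solves the equation in (3) with
$$E_t=\tilde H(W)\big(I+t\tilde H(W)\big)^{-1}-H(W_t).$$
As a function of $W$, this also has $C^1$ norm at most $N^{O(1)}\eta^{1/7}$. For two starting points we have $\|W-W'\|\le2\|W_t-W_t'\|$. Since $\eta\le N^{-C}$ and $\xi\ge1/N$, the bounds on $E_t$ in (3) and (4) follow.

It remains to propagate the bound on the rows. Because $x\sigma(-x)\le0.28$ for all real $x$,
$$c_{ij}r_{ij}A_{ij}=\hat p_{ij}A_{ij}\sigma(-A_{ij})-q_{ij}A_{ij}\sigma(A_{ij})\le0.28\,c_{ij}.$$
Thus, within the block,
$$\frac d{dt}|w_a|^2=\frac2{\pi_a}\sum_bc_{ab}r_{ab}A_{ab}+\mathrm{neg}\le2K.$$
Induction over the blocks completes the proof. ∎

### 7.4 Proof of Lemma 4

Let $\gamma=1/(50T)$. Take a grid of times $t_l$ in $[0,T]$ with spacing $\gamma/(18K^3T)$. At each $t_l$, require $f_{t_l}$ to be orthogonal to all eigenvectors of $H_{t_l}$ whose eigenvalues have modulus above $\gamma$.

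These are linear conditions on $f_0$, and they define $\mathcal F$. By Lemma 2(5), their number is
$$O(K^3T^3)\cdot O(K^4T^4)=O(\Lambda^{238})\le m.$$

Let $f_0\in\mathcal F$ be a unit vector and put $\beta=\sup_{t\le T}\|f_t\|$. For $t\in[t_l,t_{l+1}]$,
$$\dot f_t=H_{t_l}f_{t_l}+(H_t-H_{t_l})f_{t_l}+H_t(f_t-f_{t_l})+E_tf_t .$$
Each term has norm at most $\gamma\beta$. For the first this is the definition of $\mathcal F$, and for the second it is (5). The third uses $\|\dot f_t\|\le4K\beta$, and the fourth uses (3).

Hence $\|f_t-f_0\|\le4\gamma T\beta=0.08\beta$. It follows that $\beta\le1/0.92$ and $\|f_t-f_0\|\le1/10$.

Finally, Lemma 2(1) gives $\frac d{dt}\|f_t\|_4\le6K+\mathrm{neg}\,\|f_t\|_4$. Grönwall's inequality yields the $L^4$ bound. ∎

### 7.5 Proof of Lemma 5

Let $s'$ be the right endpoint of the block containing $s$. Condition on the clocks up to $s'$, which determine $W_s$. We may assume that the run is regular so far and that the first two conditions in (6) hold.

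For $x\in L^2(\pi)$, write $x^*U=\sum_i\pi_ix_iu_i\in\mathbb R^k$, and similarly for $V$.

**Step 1: directions nearly orthogonal to the embedding.** Put $\lambda=\|H_s\|_{op}\ge\Lambda^{-3}$. The operator $H_s$ exchanges the two halves of $\mathcal I$. It therefore has a unit eigenvector $\psi=(\psi^u,\psi^v)$ with eigenvalue $\lambda$, and both halves have norm $1/\sqrt2$. From
$$\lambda\,(\psi^v)^*V_s=(\psi^u)^*(H_sW_s)^u$$
we obtain $|\sqrt2(\psi^v)^*V_s|\le\Lambda^{-5}$.

By Lemma 2(3), $\|\sqrt2\psi^v\|_4\le9\Lambda^4$. Let $z$ be $\sqrt2\psi^v$ with all entries of modulus above $\Lambda^{50}$ set to zero. This changes it by at most $81\Lambda^{-42}$ in $L^2$. Using (3),
$$\|z\|\le1,\qquad\|z\|_\infty\le\Lambda^{50},\qquad\langle z,\psi^v\rangle\ge0.7,\qquad|z^*V_s|\le2\Lambda^{-5}.\tag{12}$$

The map $x\mapsto x^*U_s$ has squared Hilbert–Schmidt norm at most $3KT$. It thus has at most $3\Lambda^{50}$ singular values above $\Lambda^{-8}$. Put $J=\Lambda^{246}$. Since $\dim\mathcal X=\Lambda^{247}$, we can choose orthonormal $x_1,\dots,x_J\in\mathcal X$ such that
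$$|x^*U_s|\le\Lambda^{-8}\|x\|\qquad\text{for all }x\text{ in their span}.\tag{13}$$

Let $\Pi_x$ and $\Xi_x$ be the symmetric operators whose word-context kernels are $x_iz_j$ and $x_iz_j\hat p_{ij}/p_{ij}$, respectively. Thus
$$\Pi_xf=\big(x\langle z,f^v\rangle,\ z\langle x,f^u\rangle\big),\qquad\|\Pi_x\|_{op}\le\|x\|.$$
For $x\in\mathcal X$ with $\|x\|\le2$, Lemma 1 and (A1) give
$$\|\Xi_x-\Pi_x\|_{op}\le\xi\|x\|_\infty\|z\|_\infty=\mathrm{neg},\qquad\|\Xi_xf\|_\infty\le\Lambda^{O(1)}\|f\|_\infty.\tag{14}$$

**Step 2: many runs with almost the same law.** For each observed pair $(i,j)$, choose the label $y$ for which $g_{ij}=y-\sigma(A_{s',ij})$ has modulus at least $1/2$. Call the resulting example $e(i,j)$. Whichever label is chosen, its weight is at least $N^{-3}$. We have
$$\Xi_x=\sum_{\hat p_{ij}>0}\kappa_{ij}(x)\,B_{e(i,j)}(W_{s'}),\qquad\kappa_{ij}(x)=\frac{\pi_i\pi_j\,\hat p_{ij}\,x_iz_j}{p_{ij}\,g_{ij}},$$
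and $|\kappa_{ij}(x_l)|\le2K\|x_l\|_\infty\|z\|_\infty\le N$.

Let $S=\eta^{-1/12}$, and draw one realization of the future clocks. Define run $l$, for $l=1,\dots,J$, by inserting
$$\big\lfloor S\,(N+\kappa_{ij}(x_l))\big\rfloor$$
extra firings of each example $e(i,j)$, at independent uniform times in $[s',s'+h]$.

Shifting a Poisson variable of mean $\nu$ by one changes its law by at most $\nu^{-1/2}$ in total variation. Here the means are at least $N^{-3}h/\eta$, and at most $2N^2S$ firings are inserted. The law of each run is therefore within $N^{O(1)}\eta^{1/12}$ of the conditional law of SGD.

We will show that, for every realization, at most $2(m+1)$ of these runs are regular and stall at $s$. Averaging over $l$ then bounds the probability in the lemma by
$$\frac{2(m+1)}J+N^{O(1)}\eta^{1/12}\le\Lambda^{-5}.$$

**Step 3: a frozen column.** Suppose that run $l_0$ is regular and stalls. Denote it by $W$, and let $\mathcal F$ be its subspace from Lemma 4. The space
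$$\mathcal Y=\{x\in\mathcal X:\ (x,0)\in\mathcal F,\ x\perp x_{l_0}\}$$
has codimension at most $m+1$ in $\mathcal X$. The squared distances from the $x_l$ to $\mathcal Y$ therefore sum to at most $m+1$. So, for all but at most $2(m+1)$ indices $l$, there is a unit vector $x^\circ\in\mathcal Y$ with $\langle x_l,x^\circ\rangle\ge1/\sqrt2$.

Fix such an $l$. Suppose for contradiction that run $l$, denoted by $W'$, is also regular and stalls.

Write $x^\circ=U_0\theta$ with $|\theta|\le6k$, and let $f=W\theta$. This column starts at $(x^\circ,0)$ and solves the linear equation of Lemma 4. Throughout training,
$$\|f-(x^\circ,0)\|\le\tfrac1{10},\qquad\|f\|_4\le\Lambda^{O(1)}.\tag{15}$$

From now on, measure time $t\in[0,\tau-1]$ from $s'+h$. The symbols $H_s$ and $W_s$ keep their meaning. The two runs use the same examples during this period. Put
$$x=x_l-x_{l_0},\qquad D=\frac{W'-W}{\eta S},\qquad\delta=\frac{r'-r}{\eta S},\qquad d=D\theta .$$

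Subtracting (11) for the two runs gives
$$D_0=(\Xi_x+\mathcal E)W_s,\qquad\|\mathcal E\|_{2\to\infty}\le N^{O(1)}\big(S^{-1}+h^2/\eta+h\big)\le\xi .$$
The three errors come from rounding, from the remainder in (11), and from replacing $W_{s'}$ by $W_s$. Now $\|x\|=\sqrt2$ and $\langle x,x^\circ\rangle\ge1/\sqrt2$, so (12)–(15) give
$$\|D_0\|\le4\Lambda^{-5},\qquad\|D_0\|_4\le\Lambda^{O(1)},\qquad\|d_0\|\le1.6,\tag{16}$$
$$\langle\psi,d_0\rangle\ge\frac{0.7}{\sqrt2}-\frac{\sqrt2}{10}-\mathrm{neg}\ge\frac13.\tag{17}$$

**Step 4: the feedback through the residual is small.** Both runs stall. By Lemma 2(4), $H_t$ and $H_t'$ are within $\sqrt{2K}\,\Lambda^{-8}+\mathrm{neg}$ of $H_s$. Put $\mu=\lambda+\Lambda^{-7}$.

Let bars denote averages of the two runs. By (3) and (4),
$$\dot D=\bar HD+G[\delta]\bar W+\mathrm{err},\qquad\|\mathrm{err}\|_\infty\le\mathrm{neg}\,\|D\|.\tag{18}$$
By the mean value theorem, for $a$ and $b$ in opposite halves,
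$$\delta_{ab}=-\beta_{ab}\big(\langle D_a,\bar w_b\rangle+\langle\bar w_a,D_b\rangle\big),\qquad0<\beta_{ab}=\beta_{ba}\le\tfrac14.\tag{19}$$
Consequently,
$$\langle D,G[\delta]\bar W\rangle=-\frac12\sum_{a,b}c_{ab}\frac{\delta_{ab}^2}{\beta_{ab}}\le-2\|\delta\|_{c,2}^2,\qquad\frac d{dt}\|D\|^2\le2\mu\|D\|^2-4\|\delta\|_{c,2}^2.$$
Integration gives
$$\|D_t\|\le e^{\mu t}\|D_0\|,\qquad\int_0^{\tau-1}e^{-2\mu t}\|\delta_t\|_{c,2}^2\,dt\le\tfrac14\|D_0\|^2.\tag{20}$$

We also need an $L^4$ bound. Take the inner product of row $a$ of (18) with $D_a$. The first summand in (19) contributes a nonpositive term, which we discard. This leaves
$$\frac12\frac d{dt}|D_a|^2\le|D_a|\Big((1+3KT)\,(G|D|)_a+\mathrm{neg}\,\|D\|\Big).$$
Multiply by $\pi_a|D_a|^2$ and sum over $a$. Hölder's inequality and Lemma 2(1) give
$$\frac d{dt}\|D\|_4\le\Lambda^{O(1)}\|D\|+\mathrm{neg}\,\|D\|_4 .$$
With (16), (20) and then (19), we conclude that
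$$\|D_t\|_4+\|\delta_t\|_{c,4}\le\Lambda^{O(1)}e^{\mu t}.\tag{21}$$

**Step 5: the copied column grows at the full rate.** Subtracting the equations for $W'\theta$ and $W\theta$ gives
$$\dot d=(H'+E')d+\zeta,\qquad\zeta=G[\delta]f+\frac{E'-E}{\eta S}\,f.$$
By Lemma 2(2), (4), (15), (20) and (21),
$$\|\zeta_t\|\le1.1\sqrt{2K}\,\|\delta_t\|_{c,2}+\mathrm{neg}\,e^{\mu t}.$$
Cauchy–Schwarz, (16) and (20) now yield
$$\int_0^{\tau-1}e^{-\mu t}\|\zeta_t\|\,dt\le0.8\sqrt{K\tau}\,\|D_0\|+\mathrm{neg}\le4\Lambda^{-2}.$$

Since $\|H_t'+E_t'-H_s\|_{op}\le\Lambda^{-7}$, it follows that $\|d_t\|\le2e^{\mu t}$. Project the equation for $d$ onto $\psi$, and use $e^{(\mu-\lambda)\tau}\le2$ together with (17):
$$e^{-\lambda t}\langle\psi,d_t\rangle\ge\frac13-2\big(2\Lambda^{-7}\tau+4\Lambda^{-2}\big)\ge\frac14 .$$
At $t=\tau-1$ this gives $\|d_t\|\ge\frac14e^{\Lambda^2-1}$. On the other hand, (3) and (A2) give
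$$\|d_t\|\le\frac{(\|W_t\|+\|W_t'\|)\,|\theta|}{\eta S}\le12\sqrt{6KT}\;\frac k\eta\le\Lambda^{O(1)}e^{\Lambda}.$$
These bounds contradict each other for $\Lambda\ge C$. Run $l$ therefore cannot be regular and stall. This proves the count claimed in Step 2, and with it the lemma. ∎
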